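# Minimax Rates for Groupwise Matching under Bounded Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of estimating the weights that match a treated group to $K$ donor groups. Each group is a sample of $n$ individuals, observed for $T_0$ periods before treatment and $T_1$ periods after it. We assume sub-Gaussian errors of known scale, $\log K\le T_0-1$, and a stable convex match. We also assume that, for all weights summing to one, the post-treatment matching error is at most $M$ times the pre-treatment error. The group means may have any size and rank, and the weights need not be identified. The minimax mean squared error for the average effect then has exact order $n^{-1}\{1/T_0+1/T_1+M^2\sqrt{\log K/T_0}\}$, and convex programming attains it. When $K\ge T_0$, nonnegative weights fitted to pre-treatment data raise the last term to $M^2$, up to a logarithm. We characterize, up to logarithms, the whole trade-off between negative weights and accuracy. When the last term is negligible, $\log K=o(n)$ and a variance condition holds, a tuned version of the estimator is asymptotically normal and as precise as matching with known weights.

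**Key words.** Causal Inference; Synthetic Control; Difference-in-Differences; Errors in Variables; Minimax Risk; Negative Weights

**JEL Classification:** C13, C21, C23

## 1. Introduction

With samples of individuals from several groups, difference-in-differences (DID) and synthetic control are one estimator with two choices of weights. Rincón and Song (2025) develop this view. DID takes its weights from the group sizes and relies on parallel trends. Synthetic control with differencing (SCD) fits its weights to the pre-treatment means and relies on the Stable Matching Condition (SMC), under which some convex weights match the treated group at all dates. Their regret analysis ranks the two designs by population matching errors and treats sampling error as a remainder.

Parallel trends at all dates imply SMC. A researcher who prefers the weaker assumption therefore needs to know how much precision is lost by having to learn the weights. An answer that holds the dimensions fixed is of limited use: the application in Rincón and Song (2025) has 46 donors and 114 pre-treatment months.

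We answer this question in finite samples, up to universal constants. Let $s$ be the sub-Gaussian scale of an individual outcome. Suppose that SMC holds and that $\log K\le T_0-1$. Suppose also that, for all weights summing to one, the average post-treatment matching error is at most $M$ times the root mean squared pre-treatment error. The best worst-case mean squared errors have the following orders.

| Procedure | Mean squared error, in units of $s^2/n$ |
|---|---|
| Known weights, as in DID under parallel trends | $1/T_0+1/T_1$ |
| Nonnegative weights fitted to pre-treatment data, $K\ge T_0$ | $1/T_0+1/T_1+M^2$, up to a factor $\log T_0$ |
| Any estimator | $1/T_0+1/T_1+M^2\sqrt{\log K/T_0}$ |

The last line is the main result (Theorem 4.1). It needs no rank, eigenvalue or sparsity condition, and no bound on the group means. The absence of such a bound matters here, because differences between large groups are typically of order $\sqrt n$ standard errors. A bound that grows with this ratio loses its force as the groups become large.

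Three further results complete the comparison.

First, negative weights are valuable even though the treated group lies in the convex hull of the donors. When $K\ge T_0$, a budget $B$ on the $\ell_1$ norm of the fitted weights adds $M^2/B$ to the last line, up to logarithms (Theorem 4.2). The gain from raising $B$ continues until $B$ is about $\sqrt{T_0}$.

Second, suppose that the extrapolation bound holds only up to an error $b$. When $K\ge 2T_0$, the risk rises by $b^2$ and by a further $bsM/\sqrt n$, up to logarithms (Theorem 4.3). A split-sample SCD is rate optimal once $b\ge sM/\sqrt n$.

Third, suppose that $M^2\sqrt{\log K/T_0}$ is negligible relative to $1/T_0+1/T_1$. If also $\log K=o(n)$ and a variance condition holds, the weights can be learned at no first-order cost, and an ordinary normal interval is asymptotically exact (Theorem 5.1). If instead the ratio of these two quantities diverges, no estimator attains even the known-weights rate.

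**Related Literature.** Rincón and Song (2025) prove $\sqrt n$-consistency of SCD under an eigenvalue condition. They also construct Bonferroni intervals from the method of Canen and Song (2025), with $K$ and $T_0$ fixed. Sun, Xie and Zhang (2025) study doubly robust estimation with a limited number of groups. Liu (2025) characterizes the identified set when the weights are not unique, and our extrapolation bound is a quantitative form of her condition for point identification with affine weights. Cox, Shi and Shimizu (2025) and Bai et al. (2026) give valid tests for linear systems with estimated coefficients, the latter in growing dimension. Our subject is the best attainable precision.

Deaton (1985) treats group means as mismeasured regressors, and Ferman and Pinto (2021) describe the resulting bias of synthetic control. The closest upper bounds are those of Hirshberg (2021), who obtains fourth-root rates and normality under a bound on the approximate rank of the means; see also Arkhangelsky et al. (2021). Chernozhukov, Wüthrich and Zhu (2018) remove bias by cross-fitting over time, and Fry (2025) does so by orthogonalization. In errors-in-variables regression, Loh and Wainwright (2012), Datta and Zou (2017) and Belloni, Rosenbaum and Tsybakov (2017) obtain rates under sparsity and conditions on the design. We are not aware of an earlier matching pair of bounds for means of arbitrary size and rank, or of the trade-off in Theorem 4.2.

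The estimator combines known devices. They are optimal design (Kiefer and Wolfowitz, 1960), split-sample cross products (Angrist and Krueger, 1995), the positive semidefinite projection of Datta and Zou (2017), and ridge augmentation (Ben-Michael, Feller and Rothstein, 2021). Related ways of dividing a problem into a linear part and an $\ell_1$ part appear in Nikolov, Talwar and Zhang (2013) and Chernozhukov, Hansen and Liao (2017). The lower bounds use the second moment method (Ingster and Suslina, 2003), a change of measure in the spirit of Brown and Low (1996), and a Fourier version of moment matching (Lepski, Nemirovski and Spokoiny, 1999). A term analogous to $bsM/\sqrt n$ arises in tolerant testing (Canonne et al., 2022).

Section 2 gives the set-up and Section 3 the estimator. Section 4 contains the minimax analysis, Section 5 treats inference, and Section 6 concludes. All proofs are in the Supplemental Note.

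## 2. Groupwise Matching with Bounded Extrapolation

### 2.1. The Set-Up

Group $0$ is treated and groups $1,\dots,K$ are donors. The periods are divided into a pre-treatment set $\mathcal T_0$ and a post-treatment set $\mathcal T_1$, of sizes $T_0$ and $T_1$. Put $d=T_0-1$. **Throughout, $T_0\ge3$, $K\ge2$, $\log K\le d$ and $n\ge5$.** The letters $c$ and $C$ denote positive universal constants, and $\Delta_{K-1}$ is the simplex in $\mathbf R^K$.

Let $m_{j,t}$ be the mean outcome of group $j$ at time $t$, and let $m_{j,t}(0)$ be its mean untreated potential outcome. The two coincide unless $j=0$ and $t\in\mathcal T_1$. The target is
$$\theta^*=\frac1{T_1}\sum_{t\in\mathcal T_1}\big(m_{0,t}-m_{0,t}(0)\big).$$
The effect at a single date is the case $T_1=1$.

**Assumption 2.1.** Group $j$ provides $n_j\ge n$ i.i.d. vectors $Y_i=(Y_{i,t})_t$ with mean $m_j=(m_{j,t})_t$, and the groups are independent. For a known $s>0$ and every vector $u$ whose entries sum to zero,
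$$\mathbf E\exp\{u'(Y_i-m_j)\}\le\exp(s^2\|u\|^2/2).$$

Repeated cross-sections with outcomes in $[0,1]$ satisfy this with $s=1/2$, once one respondent from each period is stacked into a vector. Variances may be unknown and unequal. In panel data, individual fixed effects are unrestricted, although other persistent shocks can make $s$ grow with the number of periods.

We work with uniform differencing. Let $O$ be a $T_0\times d$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Define
$$\mu_j=O'(m_{j,t})_{t\in\mathcal T_0},\qquad \gamma_j=\frac1{T_1}\sum_{t\in\mathcal T_1}m_{j,t}(0)-\frac1{T_0}\sum_{t\in\mathcal T_0}m_{j,t}(0).$$
Write $\Gamma=[\mu_1,\dots,\mu_K]$ and $\gamma=(\gamma_1,\dots,\gamma_K)'$. For $w\in\mathbf R^K$ with $\mathbf 1'w=1$, the pre-treatment and post-treatment matching errors are
$$e(w)=\mu_0-\Gamma w,\qquad \bar e(w)=\gamma_0-\gamma'w.$$
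The quantity $\mathsf{SSME}_0(w)=\|e(w)\|^2/T_0$ is the mean squared pre-treatment matching error of Rincón and Song (2025).

### 2.2. Stable Matching and Bounded Extrapolation

**Definition 2.1.** (i) ***SMC*** holds if there is $w^*\in\Delta_{K-1}$ such that $m_{0,t}(0)-\sum_jw_j^*m_{j,t}(0)$ does not depend on $t$.

(ii) For $M>0$ and $b\ge0$, the ***Bounded Extrapolation Condition*** BEC$(M,b)$ holds if there are $a\in\mathbf R$ and $\beta\in\mathbf R^d$ such that
$$\|\beta\|\le M/\sqrt{T_0}\quad\text{and}\quad|\gamma_j-a-\beta'\mu_j|\le b,\qquad j=0,\dots,K.$$

SMC gives $e(w^*)=0$ and $\bar e(w^*)=0$. Under SMC, the inequality for $j=0$ follows from those for the donors, so BEC restricts only identified quantities.

Under SMC, BEC$(M,0)$ is equivalent to
$$\bar e(w)^2\le M^2\,\mathsf{SSME}_0(w)\quad\text{whenever }\mathbf 1'w=1.\tag{2.1}$$
One direction is the Cauchy–Schwarz inequality. For the other, take $w=w^*+u$ with $\mathbf 1'u=0$. Then (2.1) makes $\Gamma u\mapsto\gamma'u$ a well-defined linear functional of norm at most $M/\sqrt{T_0}$, and $\beta$ is its representer.

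**Example 2.1 (Linear Factor Model).** Let $m_{j,t}(0)=\alpha_j+\delta_t+\Lambda_j'F_t$. Suppose that the pre-treatment covariance matrix $S_F$ of the factors is invertible, and let $\bar F$ be their post-treatment average minus their pre-treatment average. Then BEC$(M,0)$ holds whenever $M^2\ge\bar F'S_F^{-1}\bar F$. The loadings are unrestricted, so each factor may be strong or weak.

**Example 2.2 (Identified Weights).** Rincón and Song (2025, Assumption 4.2) bound the means by $\bar m$ and require $\lambda_{\min}(\Gamma'\Gamma)\ge c_0T_0$ for some $c_0>0$. With SMC and uniform differencing, this implies BEC$(M,0)$ for $M=2\bar m\sqrt{K/c_0}$. Their condition requires $K\le T_0$, whereas BEC does not.

## 3. Estimation

### 3.1. The Bias of SCD

Sampling error biases SCD even with two donors. Let the errors be independent $N(0,s^2)$, and let $\mu_0=\mu_1=0$ and $\|\mu_2\|^2=ds^2/n$. The correct weight on donor 2 is zero. With $X_j$ the sample version of $\mu_j$, the least squares weight is
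$$\frac{(X_0-X_1)'(X_2-X_1)}{\|X_2-X_1\|^2}\to_P\frac13\qquad\text{as }T_0\to\infty.$$
BEC$(M,0)$ allows $\gamma_2-\gamma_1=M\|\mu_2\|/\sqrt{T_0}$. The error is then about $sM/(3\sqrt n)$, however long the panel. Ridge augmentation does not change these weights, because the residual is orthogonal to $X_2-X_1$.

The usual remedy replaces the sum of squares by a cross product of two independent subsamples. The noise in that cross product, however, is proportional to the distances between the groups. We therefore first construct a norm in which the donors are no farther apart than their sampling errors. This norm shrinks only directions along which the donors vary widely, and in those directions a regression can remove the remaining imbalance.

### 3.2. The Estimator

Fix an integer $1\le n_*\le n/5$. Divide each group into four folds of $n_*$ individuals and a fifth fold containing the rest. For $\ell=1,\dots,4$, let $X_j^{(\ell)}$ be the sample version of $\mu_j$ in fold $\ell$, and set
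$$X^{(\ell)}=[X_1^{(\ell)},\dots,X_K^{(\ell)}],\qquad A^{(\ell)}=X_0^{(\ell)}\mathbf 1'-X^{(\ell)}.$$
Let $y_j$ be the post-treatment average minus the pre-treatment average in fold 5 of group $j$, and let $y=(y_1,\dots,y_K)'$. Put
$$\sigma^2=\frac{s^2}{n_*},\qquad v_n=\frac{s^2}n\Big(\frac1{T_0}+\frac1{T_1}\Big),\qquad k=\lceil\log K\rceil.$$
The tuning parameters are $\rho\ge\sigma$ and $\zeta\ge0$, and we write $\kappa=\rho^2d$. The *default tuning* is $n_*=\lfloor n/5\rfloor$, $\rho=\sigma$ and $\zeta=0$.

**Step 1 (Choose the norm).** Let $z_j=(1,X_j^{(1)\prime}/\sqrt\kappa)'$ and $\Omega(q)=\operatorname{diag}(0,I_d)+\sum_{j=1}^Kq_jz_jz_j'$. Choose $q\in[0,\infty)^K$ to maximize $\log\det\Omega(q)-\mathbf 1'q$. Define
$$W=\operatorname{diag}(q)-\frac{qq'}{\mathbf 1'q},\qquad H_\ell=\big(I_d+X^{(\ell)}WX^{(\ell)\prime}/\kappa\big)^{-1},\quad \ell=1,2,$$
and write $H=H_2$.

**Step 2 (Match in that norm).** Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $H^{1/2}H_1^{-1}H^{1/2}$. Put $U=\Pi H^{1/2}$ and $J=H-U'U$. Let $\tilde G$ be a positive semidefinite matrix nearest to $A^{(3)\prime}JA^{(4)}$ in the entrywise maximum norm. Choose
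$$\tilde w\in\arg\min_{w\in\Delta_{K-1}}\Big\{\hat Q(w)+\zeta\sum_j\pi_jw_j^2\Big\},\qquad \hat Q(w)=w'\tilde Gw+\|UA^{(4)}w\|^2.$$
The numbers $\pi_j\in[0,1]$ may depend on fold 1. They are used only in Section 5.

**Step 3 (Correct the weights).** Set
$$\hat w=\tilde w+\kappa^{-1}WX^{(2)\prime}HA^{(4)}\tilde w,\qquad \hat\theta=y_0-y'\hat w.$$

Each optimization is a convex program, and ties are broken measurably. The weights $\hat w$ sum to one because $W\mathbf 1=0$, but they can be negative. The projection $\Pi$ guards against selection in Step 1, where about $\log K$ directions may appear well covered by chance. Those directions are matched directly.

**Theorem 3.1.** *Suppose that Assumption 2.1 and BEC$(M,b)$ hold, and let $\zeta=0$. With $\mathsf S=\min_{w\in\Delta_{K-1}}\mathsf{SSME}_0(w)$,*
$$\mathbf E(\hat\theta-\theta^*)^2\le C\left\{v_n\Big(1+\frac{\mathsf S}{\rho^2}\Big)+b^2+\Big(M^2+\frac{T_0b^2}{\rho^2}\Big)\Big(\mathsf S+\sigma\rho\sqrt{\frac{\log K}{T_0}}\Big)\right\}.$$

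The theorem allows an imperfect population fit. Under SMC, $\mathsf S=0$.

## 4. A Minimax Comparison of the Designs

Let $\mathcal P(M,b)$ be the set of distributions that satisfy SMC, BEC$(M,b)$, and Assumption 2.1 with $n_j=n$ for all $j$. Define
$$\mathsf R(M,b)=\inf_{\tilde\theta}\sup_{P\in\mathcal P(M,b)}\mathbf E_P(\tilde\theta-\theta^*)^2,$$
where the infimum is over all estimators based on the individual data.

### 4.1. The Minimax Rate

**Theorem 4.1.** *For every $M>0$,*
$$c\left\{v_n+\frac{s^2M^2}n\sqrt{\frac{\log K}{T_0}}\right\}\le\mathsf R(M,0)\le C\left\{v_n+\frac{s^2M^2}n\sqrt{\frac{\log K}{T_0}}\right\}.$$
*The upper bound is attained by $\hat\theta$ with the default tuning, which does not use $M$. The lower bound continues to hold if the errors are Gaussian with known variance and $[\mu_0,\Gamma]$ has rank at most two.*

Matching with known weights has risk at most $2v_n$, so the second term is the cost of learning them. The last statement shows that assuming a small number of factors does not lower this cost. Two weak factors are as difficult as an arbitrary matrix of means.

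### 4.2. The Role of Negative Weights

For $B\ge1$, let $\mathcal E(B)$ be the class of estimators of the form
$$\bar Y_0-\sum_{j=1}^K\check w_j\bar Y_j-\check a.$$
Here $\bar Y_j$ is the post-treatment average over a fixed subsample of group $j$, possibly all of it. The pair $(\check w,\check a)$ is any function of the pre-treatment data such that $\mathbf 1'\check w=1$ and $\mathbf E_P\|\check w\|_1\le B$ for all $P\in\mathcal P(M,0)$.

The case $B=1$ is that of nonnegative weights. It includes DID, synthetic control, SCD with any differencing, and their penalized versions. Let $\mathsf R_B(M)$ be the minimax risk over $\mathcal P(M,0)$ among estimators in $\mathcal E(B)$.

**Theorem 4.2.** *For every $M>0$ and $B\ge1$,*
$$c\left\{\mathsf R(M,0)+\frac{s^2M^2}n\,\frac{\min\{1,K/T_0\}}{B\log T_0}\right\}\le\mathsf R_B(M)\le C\left\{\mathsf R(M,0)+\frac{s^2M^2}n\min\Big\{1,\frac{\sqrt{\log K}}B\Big\}\right\}.$$

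For $K\ge T_0$, the two sides agree up to logarithms. No method of fitting nonnegative weights can then reduce the term $s^2M^2/n$ by more than a factor of order $\log T_0$. If, in addition, the second term in Theorem 4.1 dominates the first, the minimax rate requires $B$ of order at least $\sqrt{T_0/\log K}/\log T_0$.

Negative weights are usually motivated by a treated unit outside the convex hull of the donors. Here the population match is convex and exact, and sampling error alone creates the need for them.

### 4.3. Approximate Extrapolation

**Theorem 4.3.** *Suppose that $K\ge2T_0$. For every $M>0$ and $b\ge0$,*
$$c\left\{\mathsf R(M,0)+b^2+\frac{bsM}{\sqrt{n\log T_0}}\right\}\le\mathsf R(M,b)\le C\left\{\mathsf R(M,0)+b^2+bsM\sqrt{\frac{\log K}n}\right\}.$$
*The upper bound does not need $K\ge 2T_0$. It is attained by changing the default tuning to $\rho=\sigma+b\sqrt{T_0}/M$.*

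The term $b^2$ reflects the loss of point identification. When $b$ is small, the third term is much larger, so the width of the identified set understates the damage from a small violation.

A split-sample SCD has risk at most $C(v_n+b^2+s^2M^2/n)$ by Lemma B.1. It is therefore rate optimal once $b\ge sM/\sqrt n$.

## 5. Inference

Let $\omega_j^2$ be the variance of an individual's post-treatment average minus pre-treatment average in group $j$. The full-sample estimator with known weights $w$ and uniform differencing has variance
$$V(w)=\frac{\omega_0^2}{n_0}+\sum_{j=1}^K\frac{w_j^2\omega_j^2}{n_j}.$$
Let $V^*$ be its minimum over all weights that satisfy SMC. Let $\tilde\omega_j^2$ and $\hat\omega_j^2$ be the unbiased sample variances from folds 1 and 5. Define
$$\hat S^2=\frac{\hat\omega_0^2}{n_0-4n_*}+\sum_{j=1}^K\frac{\hat w_j^2\hat\omega_j^2}{n_j-4n_*},\qquad \Xi=\frac{M^2\sqrt{\log K/T_0}}{1/T_0+1/T_1}.$$

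**Theorem 5.1.** *Consider any sequence of distributions satisfying Assumption 2.1, SMC and BEC$(M,0)$, where $n\to\infty$ and all other quantities may depend on $n$. Suppose that $\omega_0^2/n_0\ge c_0v_n$ for a fixed $c_0>0$. Let $a_n\to0$ be positive, with $\Xi=o(a_n^4)$ and $\log K=o(na_n)$. Choose*
$$n_*=\lfloor na_n\rfloor,\qquad\rho=\frac\sigma{a_n^2},\qquad\zeta=\frac{\sigma\rho\sqrt{dk}}{a_n},\qquad\pi_j=\min\Big\{1,\frac{\tilde\omega_j^2}{n_jv_n}\Big\}.$$
*Then the following statements hold.*

*(i) $\mathbf E(\hat\theta-\theta^*)^2\le(1+o(1))V^*$.*

*(ii) $(\hat\theta-\theta^*)/\hat S\to_dN(0,1)$ and $\hat S^2\le(1+o_P(1))V^*$.*

A suitable $a_n$ exists whenever $\Xi\to0$ and $\log K=o(n)$. Choosing it requires an upper bound on $M$. For the effect at a single date and bounded $M$, it suffices that $\log K=o(\min\{n,T_0\})$.

Since the sequence is arbitrary, the interval $\hat\theta\pm z_{1-\alpha/2}\hat S$ has asymptotically exact coverage, uniformly under these conditions. The weights may be unidentified or lie on the boundary of the simplex.

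If parallel trends hold at all dates, the DID weights satisfy SMC. Under the conditions of the theorem, $\hat\theta$ is then asymptotically at least as precise as DID with known group shares and uniform differencing. It remains valid when only SMC and BEC$(M,0)$ hold. Conversely, $V^*\le2v_n$, so Theorem 4.1 shows that the worst-case ratio of risk to $V^*$ diverges for every estimator when $\Xi\to\infty$.

## 6. Conclusion

Under stable matching, sub-Gaussian errors and BEC$(M,0)$, learning the weights costs $(s^2M^2/n)\sqrt{\log K/T_0}$ in worst-case mean squared error. With at least as many donors as pre-treatment periods, nonnegative weights fitted to pre-treatment data cost $s^2M^2/n$, up to a logarithm. When the smaller cost is negligible, and under the conditions of Theorem 5.1, parallel trends can be relaxed to stable matching without a first-order loss of precision.

Several questions remain. Theorems 4.2 and 4.3 have logarithmic gaps, and the tuning in Theorem 4.3 uses $b/M$. The estimator also needs the scale bound $s$. We have not optimized the constants or studied finite-sample performance by simulation.

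## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13, 225–235.

Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W. and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review*, 111, 4088–4118.

Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society B*, 79, 939–956.

Ben-Michael, E., Feller, A. and Rothstein, J. (2021). The augmented synthetic control method. *Journal of the American Statistical Association*, 116, 1789–1803.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 2524–2535.

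Canen, N. and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 45, 39–76.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2018). Debiasing and t-tests for synthetic control inference on average causal effects. arXiv:1812.10820.

Cox, G. F., Shi, X. and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 45, 2400–2426.

Deaton, A. (1985). Panel data from time series of cross-sections. *Journal of Econometrics*, 30, 109–126.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics*, 12, 1197–1221.

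Fry, J. (2025). Orthogonalized synthetic controls. arXiv:2507.00307.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40, 1637–1664.

Nikolov, A., Talwar, K. and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. *ACM Symposium on Theory of Computing*.

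Rincón, R. and Song, K. (2025). Causal inference with groupwise matching. arXiv:2510.26106.

Sun, Y., Xie, H. and Zhang, Y. (2025). Difference-in-differences meets synthetic control: Doubly robust identification and estimation. arXiv:2503.11375.

---

# Supplemental Note

## A. Proofs of the Results in Section 3

Write $\|x\|_H^2=x'Hx$, and similarly for other positive semidefinite matrices. Put
$$L=\frac M{\sqrt{T_0}},\qquad f=\min_{w\in\Delta_{K-1}}\|e(w)\|,\qquad\delta^2=\sigma\rho\sqrt{dk},\qquad D=\operatorname{diag}(q).$$
Let $w^\circ$ be any fixed minimizer in the definition of $f$. Since $k\le d$ and $\sigma\le\rho$,
$$\sigma^2k\le\delta^2\le(\sigma/\rho)\kappa,\qquad\sigma^2d\le\kappa.\tag{A.1}$$
We also have $k\le3\log K$, $0\preceq W\preceq D$, $H_1\preceq I$ and $0\preceq J\preceq H\preceq I$.

We write $Z=O_m(a)$ if $(\mathbf E|Z|^p)^{1/p}\le C_pa$ for every $p\ge1$, where $C_p$ depends only on $p$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied without independence. A random vector $\xi$ has *scale* $S$ if $\mathbf E\exp(u'\xi)\le\exp(S^2\|u\|^2/2)$ for all $u$.

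**Lemma A.1.** *Let $(\xi_i)_{i\in\mathcal I}$ be a finite family of random vectors in $\mathbf R^p$. Suppose that, given a $\sigma$-field $\mathcal F$, each has scale $S$, where $S$ is $\mathcal F$-measurable and $S=O_m(a)$. Then $\max_i\|\xi_i\|=O_m(a\sqrt{p+\log|\mathcal I|})$.*

**Proof:** Condition on $\mathcal F$, and assume $S>0$, since otherwise $\xi_i=0$. For an independent $g\sim N(0,I_p)$,
$$\mathbf E\exp\frac{\|\xi_i\|^2}{4S^2}=\mathbf E\exp\frac{g'\xi_i}{\sqrt2S}\le\mathbf E\exp\frac{\|g\|^2}4=2^{p/2}.$$
Hence $\max_i\|\xi_i\|^2>4S^2(p+\log|\mathcal I|+x)$ with probability at most $\exp(-x)$. Integrate this tail and apply Hölder's inequality. ∎

Let $A=\mu_0\mathbf 1'-\Gamma$, so that $e(w)=Aw$ on the simplex. Put $\varepsilon^{(\ell)}=X^{(\ell)}-\Gamma$ and $\xi^{(\ell)}=A^{(\ell)}-A$. Their columns have scales $\sigma$ and $\sqrt2\sigma$, respectively. Since $\log K\le d$, Lemma A.1 gives
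$$\max_j\|\varepsilon_j^{(\ell)}\|+\max_j\|\xi_j^{(\ell)}\|=O_m(\sigma\sqrt d).\tag{A.2}$$

**Lemma A.2.** *The maximizer in Step 1 exists and is nonzero. It satisfies*
$$q_j\le1,\qquad \mathbf 1'q\le d+1,\qquad \|X_i^{(1)}-X_j^{(1)}\|_{H_1}\le2\sqrt\kappa\quad\text{for all donors } i,j.$$

**Proof:** The matrix $\Omega(q)$ is positive definite if and only if $q\ne0$. The objective tends to $-\infty$ at zero and at infinity, so a nonzero maximizer exists. The first-order conditions are $z_j'\Omega^{-1}z_j\le1$, with equality when $q_j>0$.

Thus $q_j=q_jz_j'\Omega^{-1}z_j$. This is at most one because $q_jz_jz_j'\preceq\Omega$. Summing over $j$ gives $\mathbf 1'q=\operatorname{tr}(\Omega^{-1}\sum_jq_jz_jz_j')\le d+1$.

By the Schur complement formula, the lower right block of $\Omega^{-1}$ is $H_1$. The first coordinate of $z_i-z_j$ is zero, so
$$\|X_i^{(1)}-X_j^{(1)}\|_{H_1}=\sqrt\kappa\,\|z_i-z_j\|_{\Omega^{-1}}\le2\sqrt\kappa.\qquad∎$$

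The next lemma removes the size of the means from the analysis.

**Lemma A.3.** $\max_j\|A_j\|_J=O_m(f+\sqrt\kappa)$.

**Proof:** If $k=d$, then $J=0$. Suppose that $k<d$. The matrix $N=X^{(1)}-X^{(2)}$ has independent columns of scale $\sqrt2\sigma$. Let $\Phi$ contain $k$ leading orthonormal eigenvectors of $NDN'$, and let $\lambda$ be its $(k+1)$-th largest eigenvalue.

Let $\mathcal N$ be a $1/2$-net of the unit ball of $d\times k$ matrices in the operator norm, with $|\mathcal N|\le5^{dk}$. Let $S$ range over the sets of $\min\{K,d+1\}$ donors. By the bounds on $q$ in Lemma A.2,
$$k\lambda\le\sum_jq_j\|\Phi'N_j\|^2\le\max_S\|\Phi'N_S\|_F^2\le4\max_S\max_{\Phi_0\in\mathcal N}\|\Phi_0'N_S\|_F^2.$$
Each $\Phi_0'N_S$, viewed as a vector, has scale $\sqrt2\sigma$ and dimension at most $k(d+1)$. There are at most $5^{dk}K^{d+1}$ of them. Lemma A.1 therefore gives $\lambda=O_m(\sigma^2d)=O_m(\kappa)$.

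For $x$ orthogonal to the columns of $\Phi$,
$$x'H_1^{-1}x\le2x'H^{-1}x+2x'NDN'x/\kappa\le(2+2\lambda/\kappa)\,x'H^{-1}x.$$
By the Courant–Fischer theorem, the $(k+1)$-th largest eigenvalue $\nu$ of $H^{1/2}H_1^{-1}H^{1/2}$ satisfies $\nu\le2+2\lambda/\kappa=O_m(1)$. The definition of $\Pi$ gives $I-\Pi\preceq\nu H^{-1/2}H_1H^{-1/2}$, that is, $J\preceq\nu H_1$.

Finally, $A_j=e(w^\circ)+\sum_iw_i^\circ(\mu_i-\mu_j)$. By Lemma A.2,
$$\|A_j\|_J\le f+\sqrt\nu\,\Big(2\sqrt\kappa+2\max_i\|\varepsilon_i^{(1)}\|\Big).$$
The result follows from (A.1) and (A.2). ∎

**Lemma A.4.** $\hat Q(w^\circ)=O_m(f^2+\delta^2)$ *and* $\|e(\tilde w)\|_H^2=O_m(f^2+\delta^2+\zeta)$.

**Proof:** Let $G=A'JA$, and let $\eta$ be the largest absolute entry of $A^{(3)\prime}JA^{(4)}-G$. The $(i,j)$ entry of this matrix is
$$\xi_i^{(3)\prime}JA_j+A_i^{(3)\prime}J\xi_j^{(4)}.$$
Given folds 1 and 2, the first term has scale $\sqrt2\sigma\max_j\|A_j\|_J$. Given folds 1 to 3, the second has scale $\sqrt2\sigma\max_i(\|A_i\|_J+\|\xi_i^{(3)}\|)$. Lemmas A.1 and A.3, with (A.1) and (A.2), give
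$$\eta=O_m\big(\sigma\sqrt k\,(f+\sqrt\kappa)\big)=O_m(f^2+\delta^2).$$
Since $G$ is positive semidefinite, every entry of $\tilde G-G$ is at most $2\eta$ in absolute value.

The matrix $U$ has rank $k$ and norm at most one, and it depends only on folds 1 and 2. Hence $Z=\max_j\|U\xi_j^{(4)}\|^2=O_m(\sigma^2k)$.

Since $\|e(w)\|_H^2=w'Gw+\|UAw\|^2$, every $w\in\Delta_{K-1}$ satisfies
$$\hat Q(w)\le2\|e(w)\|_H^2+2\eta+2Z,\qquad\|e(w)\|_H^2\le2\hat Q(w)+2\eta+2Z.$$
Apply the first inequality at $w^\circ$ and the second at $\tilde w$, and use $\hat Q(\tilde w)\le\hat Q(w^\circ)+\zeta$. ∎

**Lemma A.5.** *Suppose that BEC$(M,b)$ holds, and put $\bar\delta^2=f^2+\delta^2+\zeta$. Then*
$$\|\hat w-\tilde w\|=O_m\Big(\frac{\bar\delta+\sigma\sqrt d}{\sqrt\kappa}\Big),\qquad\|\hat w-\tilde w\|_1=O_m\Big(\frac{\bar\delta+\sigma\sqrt d}\rho\Big),$$
*and* $\bar e(\hat w)=O_m\big(b+(L+b/\rho)\bar\delta\big)$.

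**Proof:** Let $\Psi=\kappa^{-1}WX^{(2)\prime}H$. Then $\mathbf 1'\Psi=0$ and $X^{(2)}\Psi=I-H$.

For any matrix $Z$ we have $Z'(I+ZZ')^{-1}Z\preceq I$. Taking $Z=X^{(2)}W^{1/2}/\sqrt\kappa$ gives $\Psi H^{-1}\Psi'\preceq W/\kappa\preceq D/\kappa$. Hence
$$|u'\Psi x|\le\kappa^{-1/2}\|u\|_D\|x\|_H\qquad\text{for all }u\in\mathbf R^K,\ x\in\mathbf R^d.\tag{A.3}$$
By Lemma A.2, $\|u\|_D\le\min\{\|u\|,\sqrt{d+1}\,\|u\|_\infty\}$.

Now $\hat w-\tilde w=\Psi(e(\tilde w)+\xi^{(4)}\tilde w)$. By Lemma A.4 and (A.2), the vector in parentheses has $H$-norm $O_m(\bar\delta+\sigma\sqrt d)$. The first two claims follow from (A.3) by duality.

For the last claim, write $\gamma_j=a+\beta'\mu_j+r_j$ with $|r_j|\le b$. Let $r=(r_1,\dots,r_K)'$ and $u=r-\varepsilon^{(2)\prime}\beta$. Then $\gamma=a\mathbf 1+X^{(2)\prime}\beta+u$, so for every $x$,
$$|\beta'x-\gamma'\Psi x|=|\beta'Hx-u'\Psi x|\le\Lambda\|x\|_H,\qquad\Lambda=L+\kappa^{-1/2}\|u\|_D.\tag{A.4}$$
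The vector $q$ is independent of fold 2. Minkowski's inequality, applied given $q$, yields $\sum_jq_j(\beta'\varepsilon_j^{(2)})^2=O_m(d\sigma^2L^2)$. Thus $\Lambda=O_m(L+b/\rho)$.

We can now decompose
$$\bar e(\hat w)=\big\{\beta'e(\tilde w)-\gamma'\Psi e(\tilde w)\big\}+(r_0-r'\tilde w)-\gamma'\Psi\xi^{(4)}\tilde w.$$
The first term is $O_m((L+b/\rho)\bar\delta)$ by (A.4) and Lemma A.4. The second is at most $2b$ in absolute value.

The third is bounded in absolute value by $\max_j|\gamma'\Psi\xi_j^{(4)}|$. The vector $\Psi'\gamma$ is independent of fold 4, and its norm is at most $L+\Lambda$ by (A.4). By Lemma A.1 this term is $O_m((L+b/\rho)\sigma\sqrt k)$, and $\sigma\sqrt k\le\delta$. ∎

**Proof of Theorem 3.1:** Fold 5 is independent of $\hat w$. The variables $y_0,\dots,y_K$ are independent, with means $\gamma_j+\theta^*1\{j=0\}$ and variances at most $5v_n$. Therefore
$$\mathbf E(\hat\theta-\theta^*)^2\le\mathbf E\,\bar e(\hat w)^2+5v_n\big(1+\mathbf E\|\hat w\|^2\big).\tag{A.5}$$
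By Lemma A.5 and (A.1), the right side is at most
$$C\big\{b^2+(L^2+b^2/\rho^2)(f^2+\delta^2)+v_n(1+f^2/\kappa)\big\}.$$
Substitute $f^2=T_0\mathsf S$ and the definitions of $L$, $\delta$ and $\kappa$. ∎

## B. Proofs of the Results in Section 4

**Lemma B.1.** *Let $\check w$ minimize $\|A^{(1)}w\|$ over $\Delta_{K-1}$, with $n_*=\lfloor n/5\rfloor$. On $\mathcal P(M,b)$, the estimator $y_0-y'\check w$ has risk at most $C(v_n+b^2+s^2M^2/n)$.*

**Proof:** We have $\|A^{(1)}\check w\|\le\|A^{(1)}w^*\|\le\max_j\|\xi_j^{(1)}\|$. Hence $\|e(\check w)\|\le2\max_j\|\xi_j^{(1)}\|=O_m(\sigma\sqrt d)$. Use $|\bar e(\check w)|\le L\|e(\check w)\|+2b$ and argue as in (A.5). ∎

For the lower bounds, rescale the outcomes so that $s^2/n=1$. Let $\iota_1,\dots,\iota_d$ be the standard basis of $\mathbf R^d$.

We use the following Gaussian submodel. Let $\ell$ be the vector with entries $-1/T_0$ on $\mathcal T_0$ and $1/T_1$ on $\mathcal T_1$. Given $(\mu_j,g_j)\in\mathbf R^d\times\mathbf R$, let the individuals in group $j$ be $N(m_j,s^2I)$, with
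$$m_j=(O\mu_j,0)+g_j\ell/\|\ell\|^2.$$
The sufficient statistics are independent variables $X_j\sim N(\mu_j,I_d)$ and $\hat g_j\sim N(g_j,v_n)$.

Suppose that $\mu_0=\Gamma w^*$ for some $w^*\in\Delta_{K-1}$, and give the treatment the constant effect $\theta^*=g_0-\sum_jw_j^*g_j$. Then SMC holds and $\gamma_j=g_j$ for every donor. It remains only to check BEC for the donors.

**Lemma B.2.** *Consider two priors on $(\mu_j,g_j)_{j=0}^K$. Suppose that, with probability at least $0.9$ under prior $i\in\{0,1\}$, the data have the law generated by some $P\in\mathcal P(M,b)$ with $\theta^*=\theta_i$. If the two marginal laws of the data are within $0.3$ in total variation, then $\mathsf R(M,b)\ge(\theta_1-\theta_0)^2/16$.*

**Proof:** The two events $\{|\tilde\theta-\theta_i|\ge|\theta_1-\theta_0|/2\}$ cover the sample space. Their probabilities under the respective marginal laws sum to at least $0.7$. Discarding the exceptional parameters leaves at least $0.5$. Hence one of the events has probability at least $1/4$ under some $P\in\mathcal P(M,b)$ with the corresponding value of $\theta^*$. ∎

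**Proof of Theorem 4.1:** The upper bound is Theorem 3.1 with $\mathsf S=b=0$ and $\rho^2=\sigma^2\le9s^2/n$.

For the term $v_n$, set every parameter to zero except $g_0\in\{0,\sqrt{v_n}/2\}$, and apply Lemma B.2.

For the second term, we hide one relevant donor among the others. Let $h^2=\frac1{25}\sqrt{\log K/d}$. Draw $\mu_0$ and $\mu_1$ independently from $N(0,h^2I_d)$, and draw $j^*$ uniformly from $\{2,\dots,K\}$. Set
$$\mu_{j^*}=c_0\mu_0+c_1\mu_1,\qquad(c_0,c_1)=\begin{cases}(1,0)&\text{under prior }0,\\(2,-1)&\text{under prior }1.\end{cases}$$
All other $\mu_j$ are zero. Under both priors, let $g_1=Lh\sqrt{d/1000}$, and let all other $g_j$ be zero.

*The parameters belong to the model.* Under prior 0, put weight one on $j^*$, which gives $\theta_0=0$. Under prior 1, put weight $1/2$ on each of donors $1$ and $j^*$, which gives $\theta_1=-g_1/2$.

Let $x$ be the component of $\mu_1$ orthogonal to $\mu_{j^*}$. Then $\beta=g_1x/\|x\|^2$ satisfies $\beta'\mu_j=g_j$ for every donor. Conditioning on $\mu_{j^*}$ shows that $\|x\|^2$ is distributed as $h^2\chi_{d-1}^2$ under prior 0 and as $\frac45h^2\chi_{d-1}^2$ under prior 1.

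The Chernoff bound $P\{\chi_p^2\le tp\}\le(3t)^{p/2}$ with $t=0.003$ shows that $\|x\|^2\ge h^2d/1000$ with probability at least $0.9$. On this event $\|\beta\|\le L$, so BEC$(M,0)$ holds.

*The marginal laws are close.* Let $P_*$ be the law obtained by setting $\mu_{j^*}=0$, which is the same for both priors. Under either prior, given $(X_0,X_1)$ and $j^*=j$, we have $X_j\sim N(u,(1+\eta)I_d)$, where
$$u=\frac{h^2(c_0X_0+c_1X_1)}{1+h^2},\qquad\eta=\frac{(c_0^2+c_1^2)h^2}{1+h^2}\le5h^2.$$
Moreover, $u\sim N(0,h^2\eta I_d)$.

Let $Z_j$ be the density of $N(u,(1+\eta)I_d)$ relative to $N(0,I_d)$, evaluated at $X_j$. The likelihood ratio of the marginal law to $P_*$ is the average of $Z_2,\dots,Z_K$. Under $P_*$ these are independent with mean one given $(X_0,X_1)$. Gaussian integration gives
$$\begin{aligned}\mathbf E_*Z_j^2&=(1-\eta^2)^{-d/2}\,\mathbf E\exp\frac{\|u\|^2}{1-\eta}=\big\{(1+\eta)(1-\eta-2h^2\eta)\big\}^{-d/2}\\&\le(1-45h^4)^{-d/2}\le\exp(45dh^4)=K^{0.072}.\end{aligned}$$
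The chi-square divergence from $P_*$ is therefore at most $(K^{0.072}-1)/(K-1)\le0.072$. The two marginal laws are then within $\sqrt{0.072}<0.3$ in total variation.

Lemma B.2 gives $\mathsf R(M,0)\ge g_1^2/64\ge cM^2\sqrt{\log K/T_0}$. Every matrix $[\mu_0,\Gamma]$ used above has rank at most two. ∎

**Proof of Theorem 4.2:** *Upper bound.* Take $n_*=\lfloor n/5\rfloor$, $\zeta=0$ and $\rho=\sigma\sqrt d/t$, where $0<t\le\sqrt d$. Then $\delta^2/\rho^2=t\sqrt k$. By Lemma A.5, there is a universal $C_1\ge1$ such that
$$\mathbf E\|\hat w\|_1\le C_1\big(t+\sqrt{\log K}\big).$$
By Theorem 3.1, the risk is at most $C(v_n+\sigma^2M^2\sqrt{\log K}/t)$.

If $B\ge2C_1\sqrt{\log K}$, choose $t=\min\{\sqrt d,B/(2C_1)\}$. Then $\hat\theta\in\mathcal E(B)$, and the bound follows from Theorem 4.1. Otherwise, use the estimator in Lemma B.1, which belongs to $\mathcal E(1)$.

*Lower bound.* Clearly $\mathsf R_B(M)\ge\mathsf R(M,0)$. Let $p=\min\{d,\lfloor K/2\rfloor\}$, so that $p\ge\min\{T_0,K\}/3$, and let $r=\lfloor p/(12B)\rfloor$. If $r=0$, the second term in the lower bound is at most $CM^2/T_0\le C\,\mathsf R(M,0)$, and we are done.

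Suppose that $r\ge1$, and put $h^2=1/(3+2\log r)$. Let $2p$ donors have $\mu_j=\pm rh\,\iota_i$ for $i\le p$, and let the other donors have $\mu_j=0$. Let $\mu_0=x$, where $x$ is supported on the first $p$ coordinates and $\|x\|_1\le rh$. Then $x$ lies in the convex hull of the donors.

In this proof, give group $j$ the pre-treatment means $O\mu_j$ and the mean $\beta'\mu_j$ at every post-treatment date, where $\|\beta\|=L$. Take independent $N(0,s^2)$ errors and $\theta^*=0$. These distributions belong to $\mathcal P(M,0)$.

Fix an estimator in $\mathcal E(B)$ and put $\check x=\Gamma\check w$. Given the pre-treatment data, the estimator has mean $\beta'(x-\check x)-\check a$. The law of those data does not depend on $\beta$. Averaging the risks at $\beta$ and $-\beta$ shows that the maximal risk is at least $L^2R^2$, where
$$R^2=\sup_x\sup_{\|u\|=1}\mathbf E_x\{u'(\check x-x)\}^2.$$

Draw a uniform subset $S\subset\{1,\dots,p\}$ of size $r-1$, and then a uniform index $i\in\{1,\dots,p\}\setminus S$. Let $P_0$ and $P_1$ be the joint laws of $(S,i)$ and the pre-treatment data when $x=h\mathbf 1_S$ and $x=h\mathbf 1_{S\cup\{i\}}$, respectively.

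Under $P_0$, the index $i$ is independent of the data given $S$. Since $\|\check x\|_1\le rh\|\check w\|_1$ and $x_i=0$,
$$\mathbf E_0|\check x_i|\le\frac{rhB}{p-r+1}\le\frac h{11},\qquad\mathbf E_0\check x_i^2\le R^2.$$
Under $P_1$, given the set $S\cup\{i\}$, the index $i$ is uniform on that set and independent of the data. Taking $u=\mathbf 1_{S\cup\{i\}}/\sqrt r$ gives
$$\mathbf E_1\check x_i\ge h-R/\sqrt r.$$

The likelihood ratio is $Z=dP_1/dP_0=\exp(hX_{0,i}-h^2/2)$, where $X_{0,i}\sim N(0,1)$ under $P_0$. With $t=1+2\log r$, so that $h^2=1/(t+2)$,
$$\mathbf E_0\big[Z^21\{Z>3\}\big]\le3^{-t}\,\mathbf E_0Z^{t+2}\le\exp\{-t+(t+1)/2\}=1/r.$$
Splitting on the event $\{Z>3\}$ and applying the Cauchy–Schwarz inequality,
$$h-\frac R{\sqrt r}\le\mathbf E_0\big[|\check x_i|Z\big]\le\frac{3h}{11}+\frac R{\sqrt r}.$$
Thus $R^2\ge rh^2/16\ge cp/(B\log T_0)$. Multiplying by $L^2=M^2/T_0$ completes the proof. ∎

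**Lemma B.3.** *Let $\varphi$ be the $N(0,1/9)$ density and let $0<\alpha\le h\le1$. There are probability measures $\nu_0$ and $\nu_1$ on $\mathbf R$ such that*

*(i) $\nu_0\{0\}=\nu_1\{-\alpha,\alpha\}\ge1-C\alpha^2/h^2$;*

*(ii) $\int|x|\,d\nu_0\le C\alpha^2/h$;*

*(iii) $\nu_0*\varphi$ and $\nu_1*\varphi$ are within $C\exp(-c/h^2)$ in total variation.*

**Proof:** Fix a real, even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals one on $[-1,1]$. Put $\psi_h(x)=\psi(x/h)/h$. With $\delta_x$ the point mass at $x$, let $\eta=\frac12\delta_\alpha+\frac12\delta_{-\alpha}-\delta_0$ and
$$\chi(x)=(\eta*\psi_h)(x)=\frac12\int_{-\alpha}^\alpha(\alpha-|t|)\,\psi_h''(x+t)\,dt.$$
Then $\int\chi=0$, $\int|\chi|\le C\alpha^2/h^2$ and $\int|x\chi(x)|\,dx\le C\alpha^2/h$.

Let $\chi_+$ and $\chi_-$ be the positive and negative parts of $\chi$, viewed as measures, and let $p$ be their common mass. Define
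$$\nu_0=\frac{\delta_0+\chi_+}{1+p},\qquad\nu_1=\frac{\frac12\delta_\alpha+\frac12\delta_{-\alpha}+\chi_-}{1+p}.$$
Claims (i) and (ii) follow from the bounds on $\chi$.

For (iii), we have $(\nu_1-\nu_0)*\varphi=\eta*u/(1+p)$, where $u=\varphi-\varphi*\psi_h$. The distance is therefore at most $\|u\|_1$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|u\|_1\le C(\|\hat u\|_2+\|d\hat u/dt\|_2)$. The function $\hat u(t)=\exp(-t^2/18)(1-\hat\psi(ht))$ vanishes for $|t|\le1/h$, so both norms are at most $C\exp(-c/h^2)$. ∎

**Proof of Theorem 4.3:** With the stated $\rho$, we have $T_0b^2/\rho^2\le M^2$. The upper bound follows from Theorems 3.1 and 4.1.

For the lower bound, $\mathsf R(M,b)\ge\mathsf R(M,0)$ is immediate, and we may assume $b>0$. Set every parameter of the submodel to zero except $g_1=b$. Placing all the weight on donor 1 or on donor 2 gives the same data and effects that differ by $b$. Hence $\mathsf R(M,b)\ge b^2/16$.

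It remains to obtain the third term. Let $h=c_1/\sqrt{\log T_0}$, with the universal constant $c_1\in(0,1]$ so small that the bound in Lemma B.3(iii) is at most $0.15/d$. We must show that $\mathsf R(M,b)\ge c\,hbL\sqrt d$. If $b>hL\sqrt d$, this follows from the bound $b^2/16$.

Suppose that $b\le hL\sqrt d$. Put $R=b\sqrt d/L$ and $\alpha^2=c_2hR/d$, where $c_2\in(0,1)$ is a small universal constant. Then $\alpha^2\le c_2h^2$, and Lemma B.3 applies.

Draw independent vectors $x,\bar x\in\mathbf R^d$ with i.i.d. coordinates. Under prior 0 their coordinates have laws $\nu_0$ and $\nu_1$, respectively, and under prior 1 the laws are exchanged. Set
$$\mu_0=x,\qquad\mu_1=2(x-\bar x),\qquad g_1=L\alpha\sqrt d.$$
Let $2d$ further donors have $\mu_j=\pm R\,\iota_i$ for $i\le d$, which is possible since $K\ge2d+1$. Set all remaining parameters to zero.

By Lemma B.3(i)–(ii) and Markov's inequality, if $c_2$ is small enough, the following two events occur together with probability at least $0.9$ under either prior.

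- The vector drawn from $\nu_0$ has $\ell_1$ norm at most $R/2$.
- At least half the coordinates of $\mu_1$ have absolute value $2\alpha$, so that $\|\mu_1\|_1\ge\alpha d$.

On the first event, twice the vector drawn from $\nu_0$ lies in the convex hull of the points $\pm R\,\iota_i$, and so does the vector itself. Under prior 0 we may thus take $w_1^*=0$ and $\theta_0=0$. Under prior 1 we have $\mu_0=\frac12\mu_1+\frac12(2\bar x)$, so we may take $w_1^*=1/2$ and $\theta_1=-g_1/2$.

On the second event, $\beta=g_1\operatorname{sign}(\mu_1)/\|\mu_1\|_1$ satisfies $\|\beta\|_\infty\le L/\sqrt d$. Hence $\|\beta\|\le L$, $\beta'\mu_1=g_1$, and $|\beta'\mu_j|\le b$ for every other donor. Thus BEC$(M,b)$ holds.

Only the law of $(X_0,X_1)$ differs between the priors. Let $z$ and $\bar z$ be $x$ and $\bar x$ plus independent $N(0,I_d/9)$ noise. We can generate $(X_0,X_1)$ by adding to each coordinate pair of $(z,2(z-\bar z))$ an independent Gaussian vector with covariance
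$$I_2-\frac19\begin{pmatrix}1&2\\2&8\end{pmatrix}\succeq0.$$
The marginal laws are therefore within $2d\cdot0.15/d=0.3$ in total variation. Lemma B.2 gives
$$\mathsf R(M,b)\ge g_1^2/64=c_2hbL\sqrt d/64.\qquad∎$$

## C. Proofs of the Results in Section 5

**Proof of Theorem 5.1:** Under SMC, $f=0$. Take $w^\circ=w^*$, where $w^*$ satisfies SMC and attains $V^*$. The tuning and (A.1) give
$$\delta^2=a_n\zeta,\qquad\zeta\le a_n\kappa,\qquad\sigma^2d=a_n^4\kappa,\qquad L^2\zeta\le Ca_n^{-4}\,\Xi\,v_n=o(v_n).$$
By Lemmas A.4 and A.5,
$$\mathbf E\,\bar e(\hat w)^2=o(v_n),\qquad\|\hat w-\tilde w\|=O_m(\sqrt{a_n}),\qquad\hat Q(w^*)/\zeta=O_m(a_n).\tag{C.1}$$

(i) An individual's centered post-minus-pre contrast has scale $\sqrt{nv_n}$. Hence $\pi_j^\circ=\omega_j^2/(n_jv_n)$ lies in $[0,1]$. Since $\log K=o(n_*)$, Bernstein's inequality and a union bound give $\max_j|\pi_j-\pi_j^\circ|\to_P0$. This maximum is at most one, so it also converges in mean.

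The definition of $\tilde w$ and $\hat Q\ge0$ imply
$$\sum_j\pi_j\tilde w_j^2\le\sum_j\pi_jw_j^{*2}+\hat Q(w^*)/\zeta.$$
Therefore $V(\hat w)\le V^*+v_nZ_n$, where
$$Z_n=\frac{\hat Q(w^*)}\zeta+2\max_j|\pi_j-\pi_j^\circ|+2\|\hat w-\tilde w\|+\|\hat w-\tilde w\|^2,\qquad\mathbf EZ_n\to0.$$
Given folds 1 to 4, the error $\hat\theta-\theta^*$ has mean $\bar e(\hat w)$. Its conditional variance $S^2$ satisfies
$$c_0v_n\le V(\hat w)\le S^2\le\frac{V(\hat w)}{1-4a_n}.\tag{C.2}$$
Since $V^*\ge c_0v_n$, statement (i) follows from (C.1) and (C.2).

(ii) Given folds 1 to 4, $\hat\theta-\theta^*-\bar e(\hat w)$ is a sum of independent centered terms, one for each individual in fold 5. Their third absolute moments sum to at most
$$C(1+\|\hat w\|)^3v_n^{3/2}/\sqrt n.$$
We have $\|\hat w\|=O_m(1)$ and $S^2\ge c_0v_n$. The Berry–Esseen theorem thus gives $(\hat\theta-\theta^*-\bar e(\hat w))/S\to_dN(0,1)$. By (C.1), $\bar e(\hat w)/S\to_P0$.

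Finally, $\hat S^2$ has conditional mean $S^2$ and conditional variance at most $C(1+\|\hat w\|)^4v_n^2/n$. Hence $\hat S/S\to_P1$. Normality follows from Slutsky's lemma, and the bound on $\hat S^2$ follows from (C.2) and $V(\hat w)\le V^*+v_nZ_n$. ∎
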